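# A Short Proof of a Corrected Performance Guarantee for Two-Party Computation of Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the performance theorem of Teranishi and Tanaka for their secret-sharing implementation of a fixed-point linear controller in a Schur stable loop. The theorem gives conditions on the modulus and the precision under which the control input stays within a prescribed distance of the nominal input for all time. We first solve a loop over the integers, which has no modulus and cannot overflow, and then check that the protocol reproduces it. As printed, the theorem lacks a hypothesis relating two matrix norms, and a counterexample shows that it is false without one. The hypothesis we supply is weaker than the inequality on which the original proof relies. It holds automatically when the closed-loop dimension is at most $4^\lambda$, where $\lambda$ is the security parameter. Under it, the original conditions on the modulus and precision suffice unchanged, and the truncation term of the error bound is halved.

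## I. Introduction

Encrypted control lets a plant delegate its controller to servers that should not see the signals or the gains [1]. Early designs used one server and homomorphic encryption [2]. Dynamic controllers are hard to treat in this way, because each state update lengthens a fixed-point number while the message space is finite. Remedies include bootstrapping [3], resetting the state [4], and rewriting the controller with the help of re-encrypted inputs [5], [6].

Secret sharing among several servers is an alternative, used for static feedback in [7] and polynomial feedback in [8]. Teranishi and Tanaka [9] extended it to linear dynamic controllers by shortening the shared state at every step with a truncation protocol adapted from [10]. Their main theorem bounds the resulting input error over an infinite horizon. A later protocol [11] lowers the client's workload but covers only static gains. We know of no proof of the main theorem of [9] other than the original one.

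Most of that proof is spent on a circular dependence. The protocol behaves like a perturbed linear system only if nothing overflows, and overflow is excluded by estimating that linear system. The stability estimate is therefore carried through an induction on three range conditions, after which a second recursion is solved for the error.

In this paper, we remove the circularity. Once its random mask is fixed, truncation of a small enough integer is an explicit rounding map in which the modulus does not appear. This map defines a loop over the integers that can be solved without any range condition. We make three contributions.

- We give a short, self-contained proof that the protocol follows this integer loop exactly, provided that the controller is fixed-point, the closed loop is Schur stable, and the modulus exceeds an explicit bound (Theorem 1). One identity yields both the signal range and the input error.
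- We recover the main theorem of [9], with its own conditions and constants, under the norm condition (7) below (Corollary 1). This covers every case in which the original argument is valid and every closed loop of dimension at most $4^\lambda$.
- We show that the printed statement, which has no such condition, fails for a plant of dimension $4^{\lambda+8}$ (Proposition 1).

The ingredients have precedents. Kim, Shim, and Han [5] analyze a controller over the integers before reducing it, and choose the modulus to cover only the output; see also [6]. We apply their idea to a protocol with truncation, which does not commute with modular reduction. That mask-based truncation errs by at most one unit is known from Catrina and Saxena [12]. Treating rounding errors as bounded disturbances is standard and is also done in [9].

Section II states the problem, and Section III analyzes the integer loop. Section IV recalls arithmetic on shares. Section V presents the main results and compares the two proofs. Section VI gives the counterexample, and Section VII concludes.

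*Notation:* We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, and $\lceil x\rfloor:=\lfloor x+1/2\rfloor$. For an integer $q\ge2$, let $\mathbb Z_q:=\mathbb Z\cap[-q/2,q/2)$ and
$$z\bmod q:=z-q\lceil z/q\rfloor\in\mathbb Z_q .$$
Let $\mathbb Z_{\langle k\rangle}:=\mathbb Z_{2^k}$. Rounding and reduction act entrywise. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms of vectors and the matrix norms they induce. Vertical stacking is written $[v;w]$.

## II. Problem Setting

The plant and the nominal controller are
$$x_p(t+1)=A_px_p(t)+B_pu(t),\qquad y(t)=C_px_p(t),\tag{1}$$
$$x(t+1)=Ax(t)+By(t),\qquad u(t)=Cx(t)+Dy(t),\tag{2}$$
with $x_p(t)\in\mathbb R^{n_p}$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. The initial state is $\chi_0:=[x_{p,0};x_0]$. Define
$$\Phi:=\begin{bmatrix}A_p+B_pDC_p&B_pC\\BC_p&A\end{bmatrix},\qquad \Gamma:=\begin{bmatrix}B_pD\\B\end{bmatrix},\qquad \Upsilon:=\begin{bmatrix}DC_p&C\end{bmatrix}.$$
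The nominal input is then
$$u(t)=\Upsilon\Phi^t\chi_0.\tag{3}$$
We keep the two assumptions of [9, Theorem 1].

**Assumption 1.** For given integers $k>\ell\ge1$, all entries of $\bar A:=2^\ell A$, $\bar B:=2^\ell B$, $\bar C:=2^\ell C$, $\bar D:=2^\ell D$, and $2^\ell x_0$ belong to $\mathbb Z_{\langle k\rangle}$.

**Assumption 2.** All eigenvalues of $\Phi$ lie in the open unit disk.

Fix any $c\ge1$ and $\gamma\in(0,1)$ with $\|\Phi^t\|\le c\gamma^t$ for all $t\in\mathbb N_0$, and put
$$g:=\sum_{s=0}^\infty\|\Phi^s\|,\qquad g_\infty:=\sum_{s=0}^\infty\|\Phi^s\|_\infty,\qquad \mu:=\max\{n,p\},$$
$$\alpha:=\|C_p\|_\infty+\tfrac32,\qquad \beta:=2^\ell\|\chi_0\|_\infty+\tfrac12\|\Gamma\|_\infty+\tfrac32 .$$
Both sums are finite and at least one.

Let $\hat u(t)$ be the input obtained when (2) is replaced by the protocol of Section V, with prime modulus $q$ and security parameter $\lambda\in\mathbb N$. Theorem 1 of [9] asserts that, for every $\epsilon>0$, the conditions
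$$\log_2q>k+\lambda+2+\left\lfloor\log_2\left(\mu\alpha\beta\frac{c}{1-\gamma}\right)\right\rfloor,\tag{4}$$
$$\ell\ge\log_2\left[\frac{c\,\epsilon^{-1}}{1-\gamma}\left(\frac{\sqrt p}{2}\big(\|\Gamma\|\|\Upsilon\|+\|D\|\big)+2\sqrt n\,\|\Upsilon\|\right)\right]\tag{5}$$
imply
$$\|u(t)-\hat u(t)\|\le\epsilon\qquad\text{for all }t\in\mathbb N_0.\tag{6}$$

This assertion needs a correction. The argument in [9, Appendix B] relies on $g_\infty\le c/(1-\gamma)$, which it obtains by bounding $\|\Phi^s\|_\infty$ by $\|\Phi^s\|$. That comparison holds for vectors but not for induced matrix norms, and Section VI shows that the assertion itself can fail. We will prove it under the weaker inequality
$$g_\infty\le2^\lambda\frac{c}{1-\gamma}.\tag{7}$$
The Cauchy–Schwarz inequality applied to each row gives $\|\Phi^s\|_\infty\le\sqrt{n_p+n}\,\|\Phi^s\|$. Hence (7) holds whenever $n_p+n\le4^\lambda$. For the value $\lambda=80$ used in [9], this covers all dimensions up to $2^{160}$.

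## III. Closed Loop Over Integers

Given any sequence $r'(t)\in\mathbb Z_{\langle\ell\rangle}^n$, consider the loop
$$\begin{aligned}
\bar y(t)&=\lceil C_p\bar x_p(t)\rfloor,\\
z(t)&=\bar A\bar x(t)+\bar B\bar y(t),&\quad \bar x(t+1)&=\lceil2^{-\ell}(z(t)+r'(t))\rfloor,\\
\bar u(t)&=\bar C\bar x(t)+\bar D\bar y(t),&\quad \bar x_p(t+1)&=A_p\bar x_p(t)+2^{-\ell}B_p\bar u(t),
\end{aligned}\tag{8}$$
started from $[\bar x_p(0);\bar x(0)]=2^\ell\chi_0$. The real vector $\bar x_p$ is a plant state measured in units of $2^{-\ell}$. The other signals are integer vectors of unrestricted size. Since (8) contains no modulus, it can be estimated without regard to overflow.

**Lemma 1.** Under Assumptions 1 and 2, for every such sequence $r'$ and all $t\in\mathbb N_0$,
$$\big\|[z(t);\bar u(t)]\big\|_\infty\le2^{k-1}\mu\alpha\beta g_\infty\tag{9}$$
and
$$\|u(t)-2^{-2\ell}\bar u(t)\|\le E:=2^{-\ell}\left[g\|\Upsilon\|\left(\frac{\sqrt p}{2}\|\Gamma\|+\sqrt n\right)+\frac{\sqrt p}{2}\|D\|\right].\tag{10}$$

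*Proof:* Given in Appendix A.

## IV. Arithmetic on Secret Shares

A *sharing* $[\![v]\!]$ of an integer $v$ is a pair of elements of $\mathbb Z_q$, one held by each server, whose sum is congruent to $v$ modulo $q$. We allow $v$ to be arbitrarily large, so a sharing of $v$ is the same thing as a sharing of $v\bmod q$. Adding the two shares modulo $q$ gives $\mathsf{Reconst}([\![v]\!])=v\bmod q$.

The servers add sharings, and multiply them by public integers, share by share. A constant is added by the first server alone. To multiply $[\![v]\!]$ and $[\![w]\!]$, they take a random Beaver triple $([\![a]\!],[\![b]\!],[\![ab]\!])$ [13], open $v'=(v-a)\bmod q$ and $w'=(w-b)\bmod q$, and form
$$w'[\![a]\!]+v'[\![b]\!]+[\![ab]\!]+v'w'.$$
This is a sharing of $(v'+a)(w'+b)$ and hence of $vw$. Sums and products of sharings are therefore sharings of the integer sums and products, whatever their size.

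## V. Performance of the Two-Party Controller

This section recalls the protocols of [9] and shows that they reproduce (8). Throughout, $q$ is a prime with
$$\kappa:=\lfloor\log_2q\rfloor-\lambda-1>\ell,$$
as those protocols require. In particular, $q$ is odd, so $2^\ell$ has an inverse $\operatorname{inv}(2^\ell,q)$ modulo $q$.

### A. Truncation Protocol

**Protocol 1** ($\mathsf{Trunc}$, [9, Protocol 2]). The inputs are $[\![z]\!]$ and sharings of random masks $r\in\mathbb Z_{\langle\kappa-\ell+\lambda\rangle}$ and $r'\in\mathbb Z_{\langle\ell\rangle}$.

1. The first server learns $z_r=\mathsf{Reconst}\big([\![z]\!]+2^\ell[\![r]\!]+[\![r']\!]+2^{\ell-1}\big)$.
2. The servers output $\operatorname{inv}(2^\ell,q)\Big([\![z]\!]+[\![r']\!]-\big((z_r-2^{\ell-1})\bmod2^\ell\big)\Big)$.

In [9], the output is described as $\lceil z/2^\ell\rfloor$ plus an error in $\{-1,0,1\}$. Keeping $r'$ inside the rounding gives an exact formula instead.

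**Lemma 2.** If $z\in\mathbb Z$ and $|z|\le q/4$, then Protocol 1 outputs a sharing of $\lceil2^{-\ell}(z+r')\rfloor$.

*Proof:* Given in Appendix B.

### B. Controller Protocol

The client operates the plant
$$\hat x_p(t+1)=A_p\hat x_p(t)+B_p\hat u(t),\qquad \hat x_p(0)=x_{p,0}.\tag{11}$$

**Protocol 2** ([9, Protocol 3]). Offline, the client shares $\bar A,\bar B,\bar C,\bar D$, and $\tilde x(0)=2^\ell x_0$ entrywise. The following steps are performed at each $t\in\mathbb N_0$.

1. The client shares $\tilde y(t)=\lceil2^\ell C_p\hat x_p(t)\rfloor$, fresh Beaver triples, and fresh mask vectors $r(t)$ and $r'(t)$.
2. With $\mathsf{Trunc}$ applied entrywise, the servers compute
$$[\![\tilde x(t+1)]\!]=\mathsf{Trunc}\big([\![\bar A]\!][\![\tilde x(t)]\!]+[\![\bar B]\!][\![\tilde y(t)]\!]\big),\qquad[\![\tilde u(t)]\!]=[\![\bar C]\!][\![\tilde x(t)]\!]+[\![\bar D]\!][\![\tilde y(t)]\!].$$
3. The client applies $\hat u(t)=2^{-2\ell}\,\mathsf{Reconst}([\![\tilde u(t)]\!])$.

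The size of an integer matters only at the truncation in step 2 and the reconstruction in step 3. The bound (9) covers both.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $q$ be a prime with $\kappa>\ell$ and
$$q\ge2^{k+1}\mu\alpha\beta g_\infty.\tag{12}$$
Then every execution of Protocol 2 satisfies $\hat u(t)=2^{-2\ell}\bar u(t)$ for all $t\in\mathbb N_0$, where (8) is driven by the masks $r'(t)$ of that execution. In particular, $\|u(t)-\hat u(t)\|\le E$ for all $t\in\mathbb N_0$.

*Proof:* Given in Appendix C.

The corrected main theorem of [9] follows by comparing constants.

**Corollary 1.** Let Assumptions 1 and 2 and condition (7) hold, and let $q$ be a prime satisfying (4). For every $\epsilon>0$ satisfying (5), every execution of Protocol 2 satisfies (6). This remains true when $2\sqrt n$ in (5) is replaced by $\sqrt n$. In particular, [9, Theorem 1] holds as printed whenever $n_p+n\le4^\lambda$ or $g_\infty\le c/(1-\gamma)$.

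*Proof:* Given in Appendix D.

**Remark 1.** Like [9, Theorem 1], these results concern performance only. The privacy argument of [9] also needs $z(t)\in\mathbb Z_{\langle\kappa\rangle}^n$, which is a narrower range than Lemma 2 requires. To ensure it, replace $c/(1-\gamma)$ in (4) by any upper bound on $g_\infty$. Then $2^{\kappa-1}$ exceeds the right side of (9), and (12) holds without (7). The upper bound $\sqrt{n_p+n}\,c/(1-\gamma)$ works in every dimension and costs at most $\lceil\frac12\log_2(n_p+n)\rceil$ additional bits.

### C. Comparison to the Previous Proof

Both proofs rest on the response of a stable linear system to bounded rounding errors. They differ in the system to which this fact is applied. In [9], it is applied to the running protocol, whose linear description must be justified anew at each step. Here it is applied to (8), whose linear description always holds. Table I lists the consequences.

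**Table I. Comparison of the two proofs**

| | [9, Appendices A–C] | This paper |
|---|---|---|
| Truncation | Rounding plus a carry, error at most $3/2$ | Exact formula, error at most $1$ |
| Data checked for range | Parameters, initial state, measurement, truncation input and output, control input | Truncation input and control input |
| Recursions solved | One for the state, one for the error | One |
| Induction | Three range conditions, with estimates in both the base case and the step | Equality of states, with no estimate |

## VI. Counterexample

Condition (7) cannot be deleted from Corollary 1, and the dimension bound $4^\lambda$ is optimal up to a constant factor.

**Proposition 1.** For all $\lambda,\ell\in\mathbb N$, there is an instance with $n=m=p=1$ and $n_p=4^{\lambda+8}$ that satisfies Assumptions 1 and 2, (4), and (5) with $\epsilon=6\cdot2^{-\ell}$, but violates (6) in every execution.

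*Proof:* Given in Appendix E.

The closed loop in this example gathers many small coordinates into one large coordinate. This shrinks the Euclidean norm, which $c$ and $\gamma$ control, but enlarges the maximum norm, which determines overflow.

## VII. Conclusion

For a fixed-point controller in a Schur stable loop and a modulus satisfying (12), we showed that the protocol of [9] is an exact copy of a rounded loop over the integers. Its performance guarantee then follows from one solution formula for a linear recursion. This proves the main theorem of [9], with a smaller error constant, under the norm condition (7). The condition is automatic in dimension at most $4^\lambda$ and cannot be dropped in general.

## Appendix

### A. Proof of Lemma 1

Define the rounding errors $\delta_y(t):=\bar y(t)-C_p\bar x_p(t)$ and $\delta_x(t):=\bar x(t+1)-2^{-\ell}z(t)$. Rounding moves each entry by at most $1/2$, and $\|2^{-\ell}r'(t)\|_\infty\le1/2$. Hence $\|\delta_y(t)\|_\infty\le1/2$ and $\|\delta_x(t)\|_\infty\le1$.

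With $\bar\chi:=[\bar x_p;\bar x]$ and $d:=\Gamma\delta_y+[0;\delta_x]$, the loop (8) reads
$$\bar\chi(t+1)=\Phi\bar\chi(t)+d(t),\qquad2^{-\ell}\bar u(t)=\Upsilon\bar\chi(t)+D\delta_y(t).$$
Therefore
$$\bar\chi(t)=\Phi^t(2^\ell\chi_0)+\sum_{s=0}^{t-1}\Phi^sd(t-1-s).\tag{13}$$

*Range.* Each power of $\Phi$ in (13) multiplies a vector of maximum norm at most $\beta$, so $\|\bar\chi(t)\|_\infty\le\beta g_\infty$. Since $\beta g_\infty\ge1$,
$$\|\bar x(t)\|_\infty+\|\bar y(t)\|_\infty\le(1+\|C_p\|_\infty)\beta g_\infty+\tfrac12\le\alpha\beta g_\infty .$$
By Assumption 1, the absolute row sums of $\bar A,\bar B,\bar C,\bar D$ are at most $2^{k-1}\mu$. This gives (9).

*Error.* By (3), the first term of (13) produces the nominal input, so
$$2^{-2\ell}\bar u(t)-u(t)=2^{-\ell}\Big(\Upsilon\sum_{s=0}^{t-1}\Phi^sd(t-1-s)+D\delta_y(t)\Big).$$
The bounds $\|\delta_y\|\le\sqrt p/2$ and $\|d\|\le\sqrt p\,\|\Gamma\|/2+\sqrt n$ now give (10). ∎

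### B. Proof of Lemma 2

Since $0\le r'+2^{\ell-1}<2^\ell$, the mask $2^\ell r+r'+2^{\ell-1}$ lies in $\mathbb Z_{\langle\kappa+\lambda\rangle}$. This set is contained in $[-q/4,q/4)$ because $2^{\kappa+\lambda+1}\le q$. Adding $z$ thus gives an element of $\mathbb Z_q$, and $z_r=z+2^\ell r+r'+2^{\ell-1}$ as integers. By the definition of reduction,
$$(z_r-2^{\ell-1})\bmod2^\ell=(z+r')\bmod2^\ell=z+r'-2^\ell\lceil2^{-\ell}(z+r')\rfloor .$$
Substituting this into step 2 of Protocol 1 proves the claim. ∎

### C. Proof of Theorem 1

Fix an execution and run (8) with its masks $r'(t)$. By (9) and (12), every entry of $z(t)$ and $\bar u(t)$ has absolute value at most $q/4$, for all $t$.

We claim that at each time $t$, the plant state is $\hat x_p(t)=2^{-\ell}\bar x_p(t)$ and the servers' state is a sharing of $\bar x(t)$. This holds at $t=0$ by construction. If it holds at $t$, the client shares $\tilde y(t)=\bar y(t)$, and by Section IV the servers obtain sharings of $z(t)$ and $\bar u(t)$. By Lemma 2, truncating the first gives a sharing of $\bar x(t+1)$. Reconstructing the second gives $\bar u(t)\bmod q=\bar u(t)$, so $\hat u(t)=2^{-2\ell}\bar u(t)$. Comparing (11) with (8) yields $\hat x_p(t+1)=2^{-\ell}\bar x_p(t+1)$.

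The claim and the formula for $\hat u(t)$ therefore hold for all $t$, and the error bound is (10). ∎

### D. Proof of Corollary 1

Put $G:=c/(1-\gamma)>1$. The floor in (4) is nonnegative, so $\kappa\ge k+1>\ell$. From (4), the inequality $\lfloor x\rfloor>x-1$, and (7),
$$q>2^{k+1}\mu\alpha\beta\cdot2^\lambda G\ge2^{k+1}\mu\alpha\beta g_\infty .$$
Thus Theorem 1 applies. Since $g\le G$ and $G>1$,
$$E\le2^{-\ell}G\left(\frac{\sqrt p}{2}\big(\|\Gamma\|\|\Upsilon\|+\|D\|\big)+\sqrt n\,\|\Upsilon\|\right).$$
This is at most $\epsilon$ under (5), even with $\sqrt n$ in place of $2\sqrt n$. The two special cases imply (7), as noted in Section II. ∎

### E. Proof of Proposition 1

Let $e_1$ be the first unit vector and $\mathbf 1$ the all-ones vector of $\mathbb R^{n_p}$, and put $J:=e_1\mathbf 1^\top/(2\sqrt{n_p})$. Choose
$$A_p=J+e_1e_1^\top,\qquad B_p=e_1,\qquad C_p=e_1^\top,\qquad x_{p,0}=\mathbf 1,$$
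$$A=B=C=0,\qquad D=-1,\qquad x_0=0,\qquad k=\ell+1 .$$
Assumption 1 holds because $\bar D=-2^{k-1}$. Moreover, $\Phi=\operatorname{diag}(J,0)$ has $\|\Phi\|=1/2$. Hence Assumption 2 holds, and we may take $c=1$ and $\gamma=1/2$.

We have $\|\Gamma\|=\|\Gamma\|_\infty=\|\Upsilon\|=\|D\|=1$, so (5) holds with equality for $\epsilon=6\cdot2^{-\ell}$. Also,
$$\mu\alpha\beta\frac{c}{1-\gamma}=5(2^\ell+2)<2^{\ell+4},$$
so the right side of (4) is at most $2\ell+\lambda+6$. By Bertrand's postulate, there is a prime strictly between any integer $N\ge2$ and $2N$. Choose a prime $q$ with $2^{2\ell+\lambda+6}<q<2^{2\ell+\lambda+7}$. It satisfies (4).

The nominal input at time one is $u(1)=-e_1^\top J\mathbf 1=-\sqrt{n_p}/2=-2^{\lambda+7}$. On the other hand, $\mathsf{Reconst}$ takes values in $\mathbb Z_q$, so every execution has $|\hat u(1)|\le2^{-2\ell}q/2<2^{\lambda+6}$. Therefore
$$|u(1)-\hat u(1)|>2^{\lambda+6}>3\ge\epsilon. \qquad ∎$$
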